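# The Word Length of Convex Decreasing Algorithms: Finite-Precision Consensus in Higher Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exact arithmetic, averaging never takes a network out of the convex hull of its states. We ask how many bits per coordinate are needed to retain this property, and to reach agreement, up to an error $\varepsilon$ on the cube $[-1,1]^d$. We consider deterministic, time-invariant pairwise rules shared by all agents. Two agents must agree whenever at least one hears the other in each round, and the hull guarantee must hold for all initial states, network sizes and schedules. For rules that add an odd function of the relative state on a uniform grid, the answer is $k\log_2(1/\varepsilon)+O(1)$ bits, where $k=1$ on the line, $k=2$ in the plane and $k=3$ in every fixed dimension $d\ge3$. For arbitrary rules on arbitrary finite alphabets, $(1+o(1))\log_2(1/\varepsilon)$ bits suffice in the plane, while for $d\ge3$ the leading coefficient lies between $1+\frac{d-2}{4(d-1)}$ and $3-\frac2d$. As a consequence, every system of digital segments in three or more dimensions has digital convex hulls with polynomially large error.

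## I. Introduction

Agents in a network often have to agree on a vector that satisfies convex constraints, such as a feasible allocation of resources or a position in a safe region [1]. Averaging suits this task because it respects every convex constraint at once, including constraints that the agents do not know. Melbourne, Saraswat, Khatana, Patel and Salapaka [2] call a consensus algorithm *convex decreasing* when the convex hulls of its successive states are nested. They prove that row stochastic updating and ratio consensus have this property. Once a convex set contains all states, it therefore contains them forever [2, Theorems III.1 and III.2].

The communication costs in [2] are counted in words of $B$ bits, whereas the nesting is proved for real vectors. On the line the difference is harmless, since a rounded average of two grid points lies between them. In the plane a long segment may contain no grid point other than its ends, so a rounded average has to leave it. Such errors can accumulate, and it is natural to ask whether careful rounding can prevent this.

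Quantized consensus has mostly been studied for scalar states. The authors of [3] give sum-preserving integer gossip algorithms, and [4] treats gossip with quantized messages. In [5] the distance of a rounded iteration from the true average is bounded in terms of the word length and the number of agents. Applied coordinatewise, rounding of the kind used in [3], [5] preserves the bounding box of the states, but not their hull. Work on multidimensional approximate agreement does preserve the hull, using real-valued states [6], [7], [8]. In [9], intermediate values of an agreement protocol are allowed longer encodings than its inputs. We know of no earlier bound on the precision needed to stay near the hull for all time.

A related question arises in digital geometry. Chun et al. [10] and Christ, Pálvölgyi and Stojaković [11] construct consistent digital rays and segments on a planar grid of side $N$, with the optimal error $O(\log N)$. Obstacles to extending the segments to higher dimension are found in [12], and [13] proves an $\Omega(\log^{1/(d-1)}N)$ lower bound for rays. Those lower bounds concern single rays and segments. Consensus requires control of everything generated by repeatedly joining points, and we show that this costs polynomially more once $d\ge3$.

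In this article we measure how much of the convex decreasing property survives in finite precision. We consider deterministic, time-invariant pairwise rules whose guarantees hold from every initial state and for any number of agents. Put $\lambda=\log_2(1/\varepsilon)$.

*Statement of contribution:*

1. We determine, up to an additive constant depending on $d$, the word length of *relative* rules, which add an odd function of the difference of two grid states. It is $\lambda$ for $d=1$, $2\lambda$ for $d=2$ and $3\lambda$ for $d\ge3$ (Theorems III.1 and IV.1). Thus from dimension three on, only a third of the bits of such a rule contribute to the guarantee.
2. For rules that may use absolute position, $\lambda+\log_2\lambda+O(1)$ bits suffice in the plane (Theorem III.2). The rule is built from the segments of [11].
3. For $d\ge3$, every rule on every alphabet needs $\big(1+\frac{d-2}{4(d-1)}\big)\lambda-O(1)$ bits (Theorem V.1), and $(3-\frac2d+o(1))\lambda$ bits suffice (Theorem III.3). The exact coefficient in this case is left open.
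4. We apply these results to quantized average consensus and to digital convex hulls.

Section II sets up the problem and Section III constructs the rules. Sections IV and V prove the lower bounds. Applications follow in Section VI and conclusions in Section VII.

## II. Definitions, and Problem Statement

### A. Definitions and Notations

We write $|\cdot|$ for the Euclidean norm, $co(S)$ for the convex hull of $S$, and $Q=[-1,1]^d$. The dimension is fixed and $0<\varepsilon\le1/2$. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $d$.

**Definition 1** (Alphabet). An alphabet is a finite set $P$ of states, each carrying a vector of $\mathbb R^d$. Distinct states may carry the same vector. Distances and convex hulls refer to these vectors. The word length is $B=d^{-1}\log_2|P|$.

**Definition 2** (Rule). A rule is a map $\psi:P\times P\to P$. In each round of an execution, every agent hears at most one other agent. If $i$ hears $j$, then $x^i(k+1)=\psi(x^i(k),x^j(k))$. An agent that hears nobody keeps its state.

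**Definition 3** (Accuracy). A rule is $\varepsilon$-accurate if the following hold.

- (A0) Every point of $Q$ is within $\varepsilon$ of a state.
- (A1) If there are two agents, with any initial states, and in every round at least one hears the other, then from some round on their states are within $\varepsilon$ of each other.
- (A2) In every execution, with any number of agents and any initial states, all states stay within $\varepsilon$ of the convex hull of the initial states.

Condition (A2) is the convex decreasing property with tolerance $\varepsilon$. Condition (A1) is a weak way of asking that the rule average. It excludes, for example, keeping the lexicographically larger state.

**Definition 4** (Relative rule). A relative rule has as its states the grid $N^{-1}\mathbb Z^d$, and has the form
$$\psi(x,y)=x+q(y-x),\qquad q(-w)=-q(w).$$
For these rules (A1) and (A2) are imposed only on initial states in $Q$, and the word length is $\log_2(2N+1)$.

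Oddness of $q$ says exactly that a two-way exchange preserves the sum of the two states.

**Definition 5** (Closure). A set of states is closed if it contains $\psi(x,y)$ whenever it contains $x$ and $y$. The smallest closed set containing $S$ is $\mathrm{cl}(S)$.

### B. Finite-precision consensus framework

The next lemma turns the problem into geometry. Its second part is the standard connectivity argument for two agents with unreliable links (see [14]).

**Lemma II.1.** *An $\varepsilon$-accurate rule has the following properties, for $S,x,y$ in $Q$ if the rule is relative.*

- *(H1) Every state of $\mathrm{cl}(S)$ is within $\varepsilon$ of $co(S)$.*
- *(H2) Every point of the segment $[x,y]$ is within $2\varepsilon$ of $\mathrm{cl}\{x,y\}$.*

*Proof.* Suppose that states $a$ and $b$ can each be reached in an execution with initial states in $S$. Run the two executions on disjoint sets of agents, and then let the agents holding $a$ and $b$ hear each other. This reaches $\psi(a,b)$. By induction all of $\mathrm{cl}(S)$ can be reached, and (H1) follows from (A2).

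Join two states of $\mathrm{cl}\{x,y\}$ when they are within $\varepsilon$, and let $A$ be the component of $x$. Call a pair *split* if exactly one of its members is in $A$. From a pair $(a,b)$, with $a'=\psi(a,b)$ and $b'=\psi(b,a)$, one round can lead to any of $(a,b')$, $(a',b')$ and $(a',b)$. If $(a,b)$ is split, then so is some consecutive pair of the sequence $a,b',a',b$. Hence if $y\notin A$, the agents can be kept split forever, contrary to (A1).

So a chain with steps at most $\varepsilon$ joins $x$ to $y$ in $\mathrm{cl}\{x,y\}$. Its nearest-point projection onto $[x,y]$ also has steps at most $\varepsilon$, and by (H1) moves each point by at most $\varepsilon$. This gives (H2). ∎

**Remark 1.** The lower bounds below concern guarantees that are uniform in time and in network size. The executions in Lemma II.1 may involve very many agents. Over a known horizon of $T$ rounds, ordinary rounding leaves the hull by at most $T\sqrt d/(2N)$. Our model also does not cover the splitting of mass by the sender in ratio consensus.

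## III. Rounding Rules that Stay Near the Convex Hull

Call $\psi$ a *rounded average* if $\psi(x,y)=y$ when $|x-y|\le\varepsilon$, and $\psi(x,y)$ is within $\varepsilon/4$ of $(x+y)/2$ otherwise. In the constructions we specify $\psi$ only for $|x-y|>\varepsilon$.

**Lemma III.1.** *A rounded average satisfies (A1). It satisfies (A2) if for every unit vector $u$ there is a function $F_u$ on the states such that*
$$F_u(\psi(x,y))\le\max\{F_u(x),F_u(y)\}\tag{1}$$
*and the values of $F_u-\langle u,\cdot\rangle$ lie in an interval of length $\varepsilon$.*

*Proof.* In one round a distance $r>\varepsilon$ between two agents becomes at most $r/2+\varepsilon/4\le3r/4$. A distance $r\le\varepsilon$ does not increase. This gives (A1). By (1), $\max_iF_u(x^i(k))$ is nonincreasing. Therefore $\langle u,x^i(k)\rangle\le\max_j\langle u,x^j(0)\rangle+\varepsilon$ for every $u$, which is (A2). ∎

Strict convexity can absorb a small rounding error.

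**Lemma III.2.** *Let $F_u(p)=\langle u,p\rangle+\varepsilon|p|^2/d$. Let $x,y,p\in Q$ with $|x-y|>\varepsilon$, and suppose that $p$ is within $\varepsilon^3/(10d)$ of $(1-t)x+ty$ for some $t\in[3/8,5/8]$. Then $F_u(p)\le\max\{F_u(x),F_u(y)\}$.*

*Proof.* We have
$$F_u((1-t)x+ty)=(1-t)F_u(x)+tF_u(y)-\frac\varepsilon d\,t(1-t)|x-y|^2 .$$
The subtracted term is at least $15\varepsilon^3/(64d)$. Since $F_u$ is 2-Lipschitz on $Q$, moving to $p$ adds at most $\varepsilon^3/(5d)$. ∎

For this choice, $F_u-\langle u,\cdot\rangle$ takes values in $[0,\varepsilon]$ on $Q$.

**Theorem III.1.** *There are $\varepsilon$-accurate relative rules with $N=O(\varepsilon^{-1})$ for $d=1$, with $N=O(\varepsilon^{-2})$ for $d=2$, and with $N=O(\varepsilon^{-3})$ for $d\ge3$.*

*Proof.* For $d\ne2$, let $q(w)$ be $w/2$ with each coordinate rounded to the grid toward zero. States then stay in $Q$, and the rounding error is at most $\sqrt d/(2N)$. For $d=1$ take $N\ge2/\varepsilon$ and $F_u=\langle u,\cdot\rangle$. For $d\ge3$ take $N\ge5d^{3/2}\varepsilon^{-3}$ and use Lemma III.2.

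For $d=2$, put $m=\lceil2/\varepsilon\rceil$ and let $U$ be the set of nonzero integer vectors with entries in $[-m,m]$. The lines $v^\perp$, $v\in U$, divide the plane into sectors, each spanned by two primitive vectors $r_1,r_2\in U$. If $Nw=\mu_1r_1+\mu_2r_2$ with $\mu_1,\mu_2\ge0$, set
$$Nq(w)=\lfloor\mu_1/2\rfloor r_1+\lfloor\mu_2/2\rfloor r_2 .$$
This map is odd, and $|q(w)-w/2|\le3m/N\le\varepsilon/4$ for $N\ge12m/\varepsilon$. Both $q(w)$ and $w-q(w)$ lie in the sector of $w$. Hence $\langle v,\psi(x,y)\rangle$ lies between $\langle v,x\rangle$ and $\langle v,y\rangle$ for every $v\in U$. In particular, states stay in $Q$. Every unit vector $u$ is within $1/(2m)$ of some $v/|v|$, and $F_u=\langle v/|v|,\cdot\rangle$ satisfies Lemma III.1. ∎

In the plane, knowledge of absolute position removes nearly all of the overhead. The paths in the next proof are those of [11], with the order given by the van der Corput sequence.

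**Theorem III.2.** *For $d=2$ there is an $\varepsilon$-accurate rule with $B\le\lambda+\log_2\lambda+O(1)$.*

*Proof.* We work on $\{0,\dots,N\}^2$ and rescale it to $Q$ at the end. Let $\nu(s)\in[0,1)$ be obtained by reflecting the binary digits of $s$ about the binary point. For $\theta\in[0,1]$ put
$$G_\theta(p)=p_2-\#\{0\le s<p_1+p_2:\ \nu(s)<\theta\}.$$
The range of $s$ splits into at most $\Delta=\log_2(2N)+1$ aligned dyadic blocks. On each block the values of $\nu$ are equally spaced modulo one, so the count differs from $\theta$ times the block length by at most one. Thus
$$|G_\theta(p)-\langle(-\theta,1-\theta),p\rangle|\le\Delta.\tag{2}$$
Let $G^*_\theta(p)=G_\theta(N-p_1,p_2)$.

Suppose that $x\le y$ coordinatewise. Choose $\theta'$ so that $\nu(s)<\theta'$ for exactly $y_2-x_2$ of the integers $s\in[x_1+x_2,y_1+y_2)$. Form a path from $x$ to $y$ which, at a point with coordinate sum $s$, steps up if $\nu(s)<\theta'$ and right otherwise. At that step $G_\theta$ changes by
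$$\mathbf 1[\nu(s)<\theta']-\mathbf 1[\nu(s)<\theta].$$
These changes never have opposite signs, so $G_\theta$ is monotone along the path. So is $G_\theta^*$, because a step up or to the left never decreases $G_\theta$. For pairs of negative slope use the mirror image of this construction.

Let $\psi(x,y)$ be a middle vertex of the path joining $x$ and $y$. Then (1) holds for all the functions $\pm G_\theta$ and $\pm G_\theta^*$. The vectors $\pm(\pm\theta,1-\theta)$ cover all directions and have length at least $1/\sqrt2$. By (2), normalizing gives functions $F_u$ whose errors lie in intervals of length $3\Delta$.

Finally, consider a path of nonnegative slope, on which $G_{\theta'}$ is constant. The vector $e=\psi(x,y)-(x+y)/2$ satisfies $|\langle(-\theta',1-\theta'),e\rangle|\le2\Delta$ and $|e_1+e_2|\le1/2$, so $|e|\le5\Delta$. After rescaling by $2/N$, Lemma III.1 applies whenever $40\Delta/N\le\varepsilon$. ∎

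**Theorem III.3.** *For $d\ge3$ there is an $\varepsilon$-accurate rule with $|P|\le C\varepsilon^{-(3d-2)}\log(1/\varepsilon)$.*

*Proof.* Put $r=\varepsilon^3/(20d^{3/2})$. For $x,y\in Q$ with $|x-y|>\varepsilon$, let $I$ be the central piece of $[x,y]$ of length $\varepsilon/4$, and let $T(x,y)=(1-r)I+rQ$. This set lies in $Q$, lies within $\varepsilon^3/(10d)$ of $I$, and has volume at least $c\varepsilon^{3d-2}$.

Let $P$ consist of $K$ independent uniform points of $Q$. The probability that some $T(x,y)$ with $x,y\in P$ misses $P$ is at most $K^2(1-c\varepsilon^{3d-2})^{K-2}$. This is below $1/3$ for $K=\lceil C\varepsilon^{-(3d-2)}\log(1/\varepsilon)\rceil$ with $C$ large. A union bound over cubes of diameter at most $\varepsilon$ gives the same estimate for the failure of (A0). Fix a good $P$, choose $\psi(x,y)\in P\cap T(x,y)$, and apply Lemmas III.1 and III.2. ∎

## IV. Optimal Word Length of Relative Rules

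We show that Theorem III.1 cannot be improved. In this section lengths are multiplied by $N$. The grid is then $\mathbb Z^d$, the cube is $Q_N=[-N,N]^d$, and the tolerance is $E=\varepsilon N$. We first prove that an accurate rule almost preserves the linear functionals in a dense set of directions.

**Lemma IV.1.** *Consider an $\varepsilon$-accurate relative rule with $\varepsilon\le1/20$. Let $E\le\ell\le N/4$ and $\eta=80\varepsilon\ell^2/N$. For every unit vector $u_0$ there is a vector $u$ with $|u-u_0|\le20\varepsilon$ such that*
$$\min\{0,\langle u,w\rangle\}-\eta\le\langle u,p\rangle\le\max\{0,\langle u,w\rangle\}+\eta\tag{3}$$
*for all $w\in\mathbb Z^d$ with $|w|\le\ell$ and all $p\in\mathrm{cl}\{0,w\}$.*

*Proof.* Let $S$ be the set of grid points of $Q_N$ with $\langle u_0,x\rangle\le0$. Put $\kappa=20\varepsilon/N$ and $\Phi(x)=\langle u_0,x\rangle+\kappa|x|^2$. Let $p_*$ minimize $\Phi$ among the grid points of $Q_N$ outside $\mathrm{cl}(S)$.

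By (A0) there is a grid point within $E$ of $3Eu_0$. By (H1) it lies outside $\mathrm{cl}(S)$, so $\Phi(p_*)\le4E+16\kappa E^2\le5E$. Also $\langle u_0,p_*\rangle>0$, because $p_*\notin S$. Hence $\kappa|p_*|^2\le5E$, that is, $|p_*|\le N/2$. Set $u=u_0+2\kappa p_*$.

Given $w$ and $p$, put $x=p_*-p$ and $y=x+w$. By (H1), $|p|$ and $|w-p|$ are at most $2\ell$, so $x,y\in Q_N$. Translation invariance gives $p_*\in\mathrm{cl}\{x,y\}$. Therefore $x$ or $y$ lies outside $\mathrm{cl}(S)$, and one of the quantities
$$\Phi(x)-\Phi(p_*)=-\langle u,p\rangle+\kappa|p|^2,\qquad\Phi(y)-\Phi(p_*)=\langle u,w-p\rangle+\kappa|w-p|^2$$
is nonnegative. This proves the upper bound in (3). Since $q$ is odd, $-p\in\mathrm{cl}\{0,-w\}$, and the lower bound follows from the upper one. ∎

**Theorem IV.1.** *Every $\varepsilon$-accurate relative rule has $N\ge c\varepsilon^{-2}$ if $d=2$, and $N\ge c\varepsilon^{-3}$ if $d\ge3$. Consequently the least word length of such a rule is*
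$$\min\{d,3\}\,\log_2(1/\varepsilon)+O(1)\qquad\text{for every fixed }d\ge1 .$$

*Proof.* Condition (A0) gives $N\ge c/\varepsilon$. This settles $d=1$ and lets us assume that $N$ is large. Accuracy is preserved when $\varepsilon$ increases. It therefore suffices to find a small constant $\gamma$ for which the following choices are impossible when $N$ is large:
$$\varepsilon=\gamma N^{-1/2},\ \ \ell=1/\varepsilon\quad(d=2),\qquad\qquad\varepsilon=\gamma N^{-1/3},\ \ \ell=60E\quad(d\ge3).$$
The constants in $O(\cdot)$ below do not depend on $\gamma$.

Apply Lemma IV.1 with $u_0$ proportional to $(100\varepsilon,0,\dots,0,1)$, and divide the resulting vector by its last coordinate. We obtain $u=(a,1)$, with $a\in\mathbb R^{d-1}$ and $50\varepsilon\le|a|\le200\varepsilon$, that satisfies (3) with $2\eta$ in place of $\eta$. We shall use it to force an integer coordinate to be close to $1/2$.

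Let $d=2$. Take $w=(w_1,1)$, where $w_1$ is an integer nearest to $-1/a$. Then $|w|\le\ell$ and $\langle u,w\rangle=O(\varepsilon)$. By (H2), some $p\in\mathrm{cl}\{0,w\}$ is within $2E$ of $w/2$. By (3),
$$p_2=\langle u,p\rangle-ap_1=\tfrac12+O(\varepsilon+\eta+\varepsilon E).$$
Here $\varepsilon E=\gamma^2$ and $\eta=80/E\to0$, so $p_2$ is not an integer, a contradiction.

Let $d\ge3$. There is now a unit vector $b\in\mathbb R^{d-1}$ orthogonal to $a$. Take $w=(w',1)$, where $w'$ is an integer point nearest to $\frac\ell2b-a/|a|^2$. Then $\langle u,w\rangle=O(\varepsilon)$. Since $1/\varepsilon=o(\ell)$, we also have $20E\le|w|\le\ell$. By (H2), some $p\in\mathrm{cl}\{0,w\}$ is within $2E$ of $w/2$. Write $p=tw+e$ with $e\perp w$, so that $|t-1/2|\le1/10$.

If $e\ne0$, apply Lemma IV.1 again with $u_0=e/|e|$, obtaining $\tilde u$. Then $|\langle\tilde u,w\rangle|\le20\varepsilon\ell$ and $\langle\tilde u,p\rangle\ge|e|-40\varepsilon\ell$. By (3), $|e|\le60\varepsilon\ell+\eta$. Using a prime for the first $d-1$ coordinates, we conclude that
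$$p_d=\langle u,p\rangle-t\langle a,w'\rangle-\langle a,e'\rangle=t+O(\varepsilon+\eta+\varepsilon^2\ell).$$
Both $\eta$ and $\varepsilon^2\ell$ are $O(\gamma^3)$. So $p_d$ is not an integer, again a contradiction. Theorem III.1 supplies the matching upper bounds. ∎

## V. A Lower Bound for Arbitrary Rules

We now show that Theorem III.2 has no analogue for $d\ge3$, whatever the alphabet.

**Theorem V.1.** *Let $d\ge3$ and let $P$ satisfy (A0). Suppose that a family of subsets of $P$, called closed, contains $P$ and is stable under intersection, and that its closure operator satisfies (H1) and (H2). Then*
$$|P|\ge c\,\varepsilon^{-d\left(1+\frac{d-2}{4(d-1)}\right)}.$$
*In particular, every $\varepsilon$-accurate rule has $B\ge\big(1+\frac{d-2}{4(d-1)}\big)\log_2(1/\varepsilon)-C$.*

The proof uses thin wedges. A state on the edge of a wedge must distinguish directions just above the wedge from directions just below it, and this requires distinct nearby states. On the other hand, for $d\ge3$ the edges of wedges with the same slope can be turned, and they sweep out a fixed fraction of the cube.

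Multiply lengths by $L=1/\varepsilon$, so that the tolerance is $1$ and the cube is $[-L,L]^d$. We may assume that $L$ is large. By Carathéodory's theorem and at most $d$ applications of (H2),
$$\text{every point of }co(S)\text{ is within }2d\text{ of }\mathrm{cl}(S).\tag{4}$$
Write points as $(h,y,z)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$, and put
$$\theta=L^{-\frac{d-2}{d-1}},\qquad\sigma=\frac{30}{\theta L}.$$
Both tend to zero as $L\to\infty$.

Let $J$ be the set of indices $j=(\xi,t)$ with $\xi\in\sqrt{8\theta}\,\mathbb Z^{d-2}$, $t\in8\theta\,\mathbb Z$ and $|\xi|,|t|\le1/100$. Then $|J|\ge c\theta^{-d/2}$. To each index attach a direction and a linear form,
$$v_j=(1,\ \xi,\ t-|\xi|^2),\qquad\Lambda_j(h,y,z)=z+2\langle\xi,y\rangle-(t+|\xi|^2-4\theta)h .$$
For $j'=(\xi',t')$ one computes $\Lambda_j(v_{j'})=4\theta+t'-t-|\xi-\xi'|^2$. Hence
$$\Lambda_j(v_j)=4\theta,\qquad\Lambda_j(v_{j'})\le-4\theta\quad\text{if }j'\ne j\text{ and }t'\le t.\tag{5}$$

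**Definition 6** (Wedge). Let $j\in J$, $|s|\le L/10$, and $g(y)=\alpha+\langle\tau,y\rangle$ with $|\alpha|\le L/10$ and $|\tau|\le1/100$. Put
$$H^\pm=\{p=(h,y,z):\ \pm(\Lambda_j(p)-s)\ge\theta(h-g(y))\}.$$
The closed set $W=\mathrm{cl}(P\cap H^+)\cap\mathrm{cl}(P\cap H^-)$ is a wedge of index $j$. Its profile is the concave function
$$\phi(y)=\max\{h:(h,y,z)\in co(W)\text{ for some }z\}.$$
A *rim point* of $W$ is a point $(\phi(y),y,z)\in co(W)$ with $|y|\le L/5$.

**Lemma V.1.** *On $|y|\le L/4$ the profile is defined, $|\phi-g|\le3/\theta$, and $\phi-g$ is $\sigma$-Lipschitz. Every rim point $p$ satisfies $|\Lambda_j(p)-s|\le5$.*

*Proof.* The affine functions defining $H^\pm$ are 2-Lipschitz. So (H1) gives
$$|\Lambda_j(p)-s|\le\theta(g(y)-h)+2\qquad\text{for }p=(h,y,z)\in co(W).\tag{6}$$
In particular $\phi\le g+2/\theta$.

For $|y|\le L/2$, consider the point $(g(y)-2/\theta,y,z)$ at which $\Lambda_j=s$. It lies in the cube, and the unit ball about it lies in $H^+\cap H^-$. By (A0) this ball contains a state, which belongs to $W$. All these states satisfy $h\ge g(y)-3/\theta$ in their own coordinates, and their convex hull projects onto a set containing $\{|y|\le L/2-1\}$. Thus $|\phi-g|\le3/\theta$ on that ball. By concavity, the Lipschitz constant of $\phi-g$ on $|y|\le L/4$ is at most $(6/\theta)/(L/4-1)\le\sigma$. The last claim follows from (6). ∎

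Call a state $x$ *$j$-critical* if it belongs to a wedge of index $j$ and is within $2d$ of a rim point of that wedge. By (4), every rim point of such a wedge is within $2d$ of a $j$-critical state. By Lemma V.1, all critical states lie in $[-L/4,L/4]^d$.

**Lemma V.2.** *The number of indices $j$ for which a state $x$ is $j$-critical is at most the number of states within $20d$ of $x$.*

*Proof.* We may assume that $x$ is critical for some index. Put $r=10d$. For each $j\in J$, use (A0) to choose a state $a_j$ within $1$ of $x+\frac L2v_j$. By (H2), choose $x_j\in\mathrm{cl}\{x,a_j\}$ within $3$ of $x+rv_j$. Then $|x_j-x|\le20d$. It suffices to show that $x_j\ne x_{j'}$ whenever $x$ is $j$-critical, $j'\ne j$ and $t'\le t$.

Take a wedge $W\ni x$ of index $j$, and a rim point $p=(\phi(y_0),y_0,z_0)$ within $2d$ of $x$. By (5) and Lemma V.1,
$$\Lambda_j(a_j)-s\ge2\theta L-C,\qquad\Lambda_j(a_{j'})-s\le-2\theta L+C.$$
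At both $a_j$ and $a_{j'}$ we have $\theta(h-g(y))\le\theta L$. Since $\theta L$ is large, $a_j\in H^+$ and $a_{j'}\in H^-$. As $x\in W$, it follows that
$$x_j\in\mathrm{cl}(P\cap H^+),\qquad x_{j'}\in\mathrm{cl}(P\cap H^-).$$

Suppose that $x_j=x_{j'}$. Then this state belongs to $W$, so its coordinates satisfy $h\le\phi(y)$. But it is within $2d+3$ of $p+rv_j$, and $\phi$ is 1-Lipschitz on $|y|\le L/4$. Hence
$$h\ge\phi(y_0)+r-(2d+3),\qquad\phi(y)\le\phi(y_0)+r/100+(2d+3).$$
These inequalities are incompatible with $h\le\phi(y)$ for $r=10d$. ∎

The next lemma uses the second moment argument that Córdoba [15] applied to Kakeya sets.

**Lemma V.3.** *For each $j$, the set $Z_j$ of points within $2d+7$ of a $j$-critical state has volume at least $cL^d$.*

*Proof.* Fix $j$ and an integer $s\in[-L/10,L/10]$. Let $\tau$ range over the points of $4\sigma\mathbb Z^{d-2}$ with $|\tau|\le1/100$. Their number satisfies
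$$n\ge c(\theta L)^{d-2}=c/\theta.$$
Let $\alpha$ range over the multiples of $8/\theta$ in $[-L/10,L/10]$, whose number is of order $\theta L$. With $\phi_{\tau\alpha}$ the profile of the corresponding wedge, define
$$G_{\tau\alpha}=\{(h,y):|y|\le L/5,\ |h-\phi_{\tau\alpha}(y)|\le\tfrac12\},\qquad G_\tau=\bigcup_\alpha G_{\tau\alpha}.$$
For fixed $\tau$ the bands $G_{\tau\alpha}$ are disjoint by Lemma V.1. Therefore $\mathrm{vol}(G_\tau)$ is of order $\theta L^{d-1}$.

Let $\tau\ne\tau'$ and $\delta=|\tau-\tau'|\ge4\sigma$. In the direction of $\tau-\tau'$, the difference $\phi_{\tau\alpha}-\phi_{\tau'\alpha'}$ increases at rate at least $\delta-2\sigma\ge\delta/2$. Thus
$$\mathrm{vol}(G_{\tau\alpha}\cap G_{\tau'\alpha'})\le CL^{d-3}/\delta .$$
The two bands meet only if $|\alpha-\alpha'|\le\delta L/5+7/\theta\le\delta L$. For each $\alpha$ this leaves at most $\theta\delta L$ values of $\alpha'$. Summing over $\alpha$ and $\alpha'$ gives $\mathrm{vol}(G_\tau\cap G_{\tau'})\le C\theta^2L^{d-1}$. By the Cauchy–Schwarz inequality and $n\theta\ge c$,
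$$\mathrm{vol}\Big(\bigcup_\tau G_\tau\Big)\ge\frac{(c\,n\theta L^{d-1})^2}{C(n\theta+n^2\theta^2)L^{d-1}}\ge cL^{d-1}.$$

Suppose that $(h,y)$ is in this union and $|\Lambda_j(h,y,z)-s|<1/2$. By Lemma V.1, $(h,y,z)$ is within $7$ of a rim point, so it belongs to $Z_j$. These points have volume at least $cL^{d-1}$, and different integers $s$ give disjoint sets. Summing over $s$ completes the proof. ∎

*Proof of Theorem V.1.* For $p\in\mathbb R^d$, let $M(p)$ be the number of states within $22d+7$ of $p$. Let $n(p)$ be the number of indices $j$ with $p\in Z_j$. Lemma V.2 gives $n(p)\le M(p)^2$. Since also $n(p)\le|J|$, we have $n(p)\le M(p)\sqrt{|J|}$. Integrating and using Lemma V.3,
$$c|J|L^d\le\int n(p)\,dp\le\sqrt{|J|}\int M(p)\,dp\le C\sqrt{|J|}\,|P| .$$
Hence $|P|\ge cL^d\sqrt{|J|}\ge cL^d\theta^{-d/4}$, as claimed. The statement about rules follows from Lemma II.1. ∎

## VI. Applications

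### A. Quantized Average Consensus

Consider random gossip on a connected undirected graph. In each round an edge is chosen uniformly and independently, and its two ends hear each other. Initial states are grid points of $Q$.

**Corollary VI.1.** *With the rules of Theorem III.1, all states stay within $\varepsilon$ of the initial hull. Almost surely they are eventually all within $\varepsilon$ of the exact initial average. Conversely, a relative rounded average that almost surely gives this hull guarantee, on all complete graphs and from all initial states, needs $\min\{d,3\}\lambda-O(1)$ bits.*

*Proof.* The hull guarantee is (A2). For convergence we follow [3]. Every exchange preserves the sum. An exchange at distance at most $\varepsilon$ is a swap, and any other exchange strictly decreases $\sum_i|x^i|^2$, which takes finitely many values.

Suppose that two values are more than $\varepsilon$ apart. Exchanges along a path between them produce a decrease, at the latest when the two values meet. This sequence of exchanges has probability bounded away from zero. So almost surely all values are eventually within $\varepsilon$ of each other, and hence of their average.

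For the converse, the executions used to prove (H1) consist of two-way exchanges, and each has positive probability on a complete graph. Thus (H1) holds, and with it (A2). Condition (A1) holds by Lemma III.1, and (A0) follows from the existence of rounded midpoints for all pairs, after multiplying $\varepsilon$ by a constant. Theorem IV.1 applies. ∎

### B. Digital Convex Hulls

Assign to each pair of points of $\{0,\dots,N\}^d$ a path joining them in the grid graph. The *digital hull* of $S$ is the smallest superset of $S$ that contains the path between any two of its points. For the planar paths of Theorem III.2, the functions $G_\theta$ and $G_\theta^*$ keep every digital hull within $O(\log N)$ of the convex hull.

**Corollary VI.2.** *Let $d\ge3$ and let $N$ be large. For every assignment of paths, some digital hull contains a point at distance at least $cN^{(d-2)/(5d-6)}$ from the corresponding convex hull.*

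*Proof.* Suppose that all digital hulls are within $E$ of the corresponding convex hulls, where $\sqrt d\le E\le N/4$. The projection argument of Lemma II.1, applied to the assigned paths, gives (H2). After rescaling, Theorem V.1 applies with $\varepsilon=2E/N$. It yields $N+1\ge c(N/E)^{(5d-6)/(4d-4)}$, which rearranges to the claim. ∎

In three dimensions the error is thus at least $cN^{1/9}$, however accurate the individual segments may be.

## VII. Conclusion

We have quantified the precision needed to retain the convex decreasing property of [2] with time-invariant pairwise rules, uniformly over schedules and network sizes. Relative rules need one, two or three times the number of bits that describe the answer, according as the dimension is one, two or larger. Arbitrary rules avoid almost all of this cost in the plane, but must pay a constant factor for $d\ge3$. The obstruction concerns general convex sets, since coordinate boxes are preserved exactly by all the grid rules above.

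The optimal coefficient for arbitrary rules remains open for $d\ge3$. In three dimensions it lies between $9/8$ and $7/3$. It would also be useful to know how the word length depends on the number of agents when that number is bounded.
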